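\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\mathrm d}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\sG}{\mathsf G}
\newcommand{\sW}{\mathsf W}

\begin{document}
\title{The Cost of Receiver Quantization for Arbitrary Codes in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Achievable rates under receiver quantization describe random or optimized codes. We ask how much signal-to-noise ratio (SNR) a \emph{given} code loses.
The code is any finite set of noiseless received vectors, known to the receiver and observed in white Gaussian noise of unit variance.
For a quantizer with step size $\ell$ and unlimited range, we prove that the optimal block error probability of every code, of any length and power, is at most that on the unquantized channel with noise variance $e^{\ell^2/4}$. No smaller variance has this property.
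With subtractive dither we again find the exact variance, which is $1+\ell^2/12+O(\ell^4)$, and nearest neighbor decoding meets the bound within a factor of two.
For peak-limited codes and quantizers of finite range we give a bound independent of the code length.
Two high-resolution results hold for unlimited range without dither, uniformly in the SNR, for each fixed $\eta\in(0,1)$:
1) the optimal error probability of every length-$N$ code lies between its unquantized values at variances $1+(1\pm\eta)\ell^2/12$, up to a factor $1+\eta$ and an additive term $Ne^{-c/\ell^2}$ with $c=c(\eta)>0$, and
2) under nearest neighbor decoding, for lengths up to $\eta^3e^{4\pi^2/\ell^2}/8$, the error probability of each message is at most $8/\eta^2$ times its unquantized value at variance $1+(1/6+\eta)\ell^2$.
In this message-wise bound both $1/6$ and $4\pi^2$ are best possible.
\end{abstract}

\section{Introduction}

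Codes and modulation formats are usually designed and tested on the unquantized Gaussian channel, and are then operated behind an analog-to-digital converter (ADC).
The designer therefore needs to know how much signal-to-noise ratio (SNR) to set aside for the ADC.

Zhou, Pang, and Zhang \cite{ZPZ} raised this question for transceivers built without regard to quantization.
They modeled such a transceiver by a random Gaussian codebook and a nearest neighbor decoder, and evaluated the generalized mutual information (GMI), following \cite{Lapidoth96,Zhang12}.
At high resolution and with negligible overload, their rate loss is that of extra Gaussian noise with Bennett's variance $\ell^2/12$, where $\ell$ is the step size \cite{Bennett48}.
Another line of work studies the capacity of the quantized channel, without dither \cite{SDM09,KL13} or with it \cite{Koch14,ASW26}.

These results concern an ensemble average or a code optimized for the quantizer.
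A deployed code is neither.
Its signal points may be placed unfavorably with respect to the thresholds, and its error probability matters at a finite length.
The simplest way to compare two channels for a fixed code is degradation, but no Gaussian channel is a degraded version of the quantized one.
The more capable order transfers reliability after expurgating the code \cite{KM77}, or at the price of a factor of the order of the code length in error probability \cite{Sasoglu11}.
R\'enyi versions of that order were studied in \cite{Hirche25} for binary-input symmetric channels.

In this paper we bound the loss for arbitrary signal sets in $\mathbb R^N$.
No alphabet, symmetry, or algebraic structure is assumed, so the results apply directly to multiantenna channels, intersymbol interference, and jointly decoded multiuser systems.
We assume white Gaussian noise at the ADC inputs and a channel known to the receiver, and we consider block errors; see Sec.~II.
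With unit noise variance and unlimited quantization range, the results are as follows.
In Sec.~III-A we find, at every resolution, the least Gaussian noise variance that is as harmful as the quantizer for all codes under optimal decoding.
It equals $e^{\ell^2/4}$ without dither, and it is an explicit function $1+\ell^2/12+O(\ell^4)$ with subtractive dither.
Sec.~III-B shows that, with dither, nearest neighbor decoding costs at most a further factor of two in error probability. It also treats finite range for peak-limited codes.
Sec.~IV-A shows that Bennett's variance is asymptotically both an upper and a lower bound on the loss of every code, once a factor near one and an additive term $Ne^{-c/\ell^2}$ are allowed in the error probability.
Sec.~IV-B considers the receiver of \cite{ZPZ}, an undithered quantizer followed by a nearest neighbor decoder, with unit scaling.
For lengths up to about $e^{4\pi^2/\ell^2}$ and up to a constant factor in error probability, its worst-case loss for an individual message is $\ell^2/6$, twice what the GMI predicts.
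Sec.~V concludes the paper.

The proofs draw on Lehmann's comparison of experiments \cite{Lehmann88}, a transport bound of Mikulincer and Shenfeld \cite{MS22}, and Ehrhard's inequality \cite{Ehrhard83}. We indicate below where each is used.

\emph{Notation}:
The standard normal density and distribution function are $\phi$ and $\Phi$, and $Q=1-\Phi$.
The $\mathcal N(0,v)$ density is $\phi_v$.
The symbols $G$ and $\mathbf G$ denote a standard normal variable and vector.
We write $[y]_T$ for $y$ clipped to $[-T,T]$, and $\|\cdot\|_\alpha$ for the usual $\alpha$-norm.
We write $X\le_{\rm cx}X'$ if $\E f(X)\le \E f(X')$ for all convex $f$.

\section{System Model}

A \emph{code} $\cC$ consists of finitely many distinct vectors $\mathbf x(m)\in\mathbb R^N$ with prior probabilities $p_m>0$.
When message $m$ is sent, the samples to be quantized are
\begin{align}\label{model}
V_n=x_n(m)+Z_n,\qquad n=1,\dots,N,
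\end{align}
where the $Z_n$ are independent standard normal variables.
The vector $\mathbf x(m)$ is the noiseless signal at the ADC inputs.
It includes any known channel response, and $n$ may range over time, antennas, and quadrature components.
In a multiuser system $m$ is the tuple of all messages.
We compare the quantized version of (\ref{model}) with the unquantized channel $\sG_\sigma:x\mapsto x+\sigma G$.

\subsubsection{Optimal Decoder and Nearest Neighbor Decoder}

Let $P_\sW(\cC)$ be the minimum average block error probability of $\cC$ on a memoryless channel $\sW$.
We write $P_{\rm G}(\cC,\sigma)$ when $\sW=\sG_\sigma$, and $P_q(\cC)$ when the outputs are $q(V_n)$.

The nearest neighbor decoder minimizes $\|\mathbf Y-\mathbf x(m)\|_2$ over $m$, where $\mathbf Y$ is the output vector.
Counting ties as errors, it decodes $m$ correctly exactly when $\mathbf Y-\mathbf x(m)$ lies in the open convex set
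\begin{align}
\cD_m=\left\{\mathbf w:\ 2\langle\mathbf w,\mathbf x(m')-\mathbf x(m)\rangle<\|\mathbf x(m')-\mathbf x(m)\|_2^2\ \text{ for all }m'\ne m\right\}.
\end{align}
Its error probability given $m$ is denoted by $\epsilon_{\rm G}(m,\sigma)$ or $\epsilon_q(m)$.
Both $P_{\rm G}$ and $\epsilon_{\rm G}$ are nondecreasing in $\sigma$.
For equiprobable messages, $P_{\rm G}(\cC,\sigma)$ is the average of $\epsilon_{\rm G}(m,\sigma)$.

\subsubsection{Threshold Quantizer and Uniform Quantizer}

A threshold quantizer reports which interval of a locally finite partition of $\mathbb R$ contains its input.
The uniform quantizer with unlimited range is $q_\ell(v)=\ell(\lfloor v/\ell\rfloor+1/2)$.
Its $2K$-level version is $q_{\ell,K}(v)=[q_\ell(v)]_{(K-1/2)\ell}$, with outermost thresholds $\pm(K-1)\ell$ and loading factor $L=K\ell$.
The two agree on $(-L,L)$, so
\begin{align}\label{overload}
P_{q_\ell}(\cC)\le P_{q_{\ell,K}}(\cC)\le P_{q_\ell}(\cC)+\Pr\left(\max_n|V_n|\ge L\right).
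\end{align}
The upper bound also holds for $\epsilon_q(m)$, with the overload probability conditioned on $m$.
Here $\ell$ and $L$ are normalized by the standard deviation of the noise, whereas \cite{ZPZ} normalizes by that of $V_n$.

With \emph{subtractive dither}, the output is $Y_n=q_\ell(V_n+U_n)-U_n$, where the $U_n$ are independent and uniform on $[-\ell/2,\ell/2)$.
Then $U_n$ is a function of $Y_n$, and the errors $Y_n-V_n$ are uniform on $[-\ell/2,\ell/2]$, independent of each other and of $\mathbf V$ \cite{GS93}.
The corresponding error probabilities are denoted by $P_{\rm d}(\cC)$ and $\epsilon_{\rm d}(m)$.

\section{Error Probability: Results at Any Resolution}

\subsection{Optimal Decoding: The Exact Worst-Case Loss}

We begin by reducing the comparison to a single channel use.
A \emph{list} on $\mathcal X\subseteq\mathbb R$ is a finite family of pairs $(a_j,x_j)$ with $a_j>0$ and $x_j\in\mathcal X$, where the $x_j$ need not be distinct.
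For a list, a channel $\sW$ with density $w(y|x)$ with respect to some measure $\dd y$, and $1<\alpha\le\infty$, let
\begin{align}
\Psi_\alpha(\sW)=\int\left\|\big(a_jw(y|x_j)\big)_j\right\|_\alpha\dd y.
\end{align}

\textbf{Proposition 1}:
\emph{Let $\sW,\sW',\sW''$ be channels and let $\theta\ge0$. If $\Psi_\alpha(\sW)\ge\Psi_\alpha(\sW')-\theta\Psi_\alpha(\sW'')$ for every list on $\mathcal X$, then every code in $\mathcal X^N$ satisfies}
\begin{align}
P_\sW(\cC)\le\frac{\alpha}{\alpha-1}\left(P_{\sW'}(\cC)+N\theta\right),
\end{align}
\emph{where the factor is $1$ for $\alpha=\infty$.}

\begin{IEEEproof}
Suppose that coordinate $n$ uses a channel with density $w_n$, and let $\boldsymbol\pi$ be the posterior distribution of the message. Put
\begin{align}
\bar\Psi=\E\|\boldsymbol\pi\|_\alpha=\int\Big\|\Big(p_m\prod_n w_n(y_n|x_n(m))\Big)_m\Big\|_\alpha\dd\mathbf y\le1.
\end{align}
With all outputs but $y_n$ fixed, the integral over $y_n$ is $\Psi_\alpha$ of a list that does not depend on $w_n$.
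Hence replacing $\sW'$ by $\sW$ in one coordinate lowers $\bar\Psi$ by at most $\theta$, and doing so in all coordinates lowers it by at most $N\theta$.
The minimum error probability is $P=1-\E\|\boldsymbol\pi\|_\infty$.
Since $\|\boldsymbol\pi\|_\infty\le\|\boldsymbol\pi\|_\alpha\le\|\boldsymbol\pi\|_\infty^{1-1/\alpha}$, we have $1-P\le\bar\Psi\le1-(1-1/\alpha)P$.
Apply the first inequality to $\sW'$ and the second to $\sW$.
\end{IEEEproof}

For $\theta=0$ the hypothesis is the $\alpha$-more capable order of \cite{Hirche25}.
The bounds relating $\bar\Psi$ to $P$ are standard; see \cite{SV18}.
Our first theorem involves the constants
\begin{align}
\kappa=e^{\ell^2/8},\qquad \kappa_{\rm d}=\frac{\ell}{\sqrt{2\pi}\,\big(1-2Q(\ell/2)\big)},
\end{align}
which satisfy $\kappa^2=1+\ell^2/4+O(\ell^4)$ and $\kappa_{\rm d}^2=1+\ell^2/12+O(\ell^4)$.

\textbf{Theorem 1}:
\emph{Let $q$ be a threshold quantizer, and let $\ell<\infty$ be the supremum of its cell lengths. Then}
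\begin{align}\label{exact}
P_q(\cC)\le P_{\rm G}(\cC,\sigma)\ \text{ for all codes of all lengths}\iff\sigma\ge\kappa.
\end{align}
\emph{For $q_\ell$ with subtractive dither,}
\begin{align}\label{exactd}
P_{\rm d}(\cC)\le P_{\rm G}(\cC,\sigma)\ \text{ for all codes of all lengths}\iff\sigma\ge\kappa_{\rm d}.
\end{align}

The proof needs two lemmas.
The first part of Lemma 1 is the one-dimensional case of \cite[Theorem 2]{MS22}, which is proved there along the flow of Kim and Milman \cite{KM12}.
We include the argument because the second part builds on it.

\textbf{Lemma 1}:
\emph{Let $R$ be independent of $G$ and supported in an interval of length $\ell$. Let $F$ be the distribution function of $G+R$, and let $\psi=\Phi^{-1}\circ F$. Then $\psi'\ge1/\kappa$. If $R$ is uniform on $[-\ell/2,\ell/2]$, then $\psi'\ge\psi'(0)=1/\kappa_{\rm d}$.}

\begin{IEEEproof}
For $0\le t\le1$, let $F_t$ and $f_t$ be the distribution function and density of $G+tR$.
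Let $r_t(y)$ and $v_t(y)$ be the mean and variance of $R$ given $G+tR=y$.
Differentiation gives $\partial_tF_t=-f_tr_t$ and $r_t'=tv_t$.
Fix $u\in(0,1)$ and let $y_t=F_t^{-1}(u)$.
Then $\dd y_t/\dd t=r_t(y_t)$ and $\partial_tf_t=-(f_tr_t)'$, so $\frac{\dd}{\dd t}\ln f_t(y_t)=-tv_t(y_t)$. Therefore
\begin{align}\label{flow}
\psi'(y_1)=\frac{f_1(y_1)}{\phi(y_0)}=\exp\left(-\int_0^1t\,v_t(y_t)\,\dd t\right).
\end{align}
The first claim follows from $v_t\le\ell^2/4$.

Now let $R$ be uniform, and fix $t,y>0$.
The posterior density is $h(r)\propto e^{tyr-t^2r^2/2}$ on $[-\ell/2,\ell/2]$, and its mean $\bar r$ is positive.
Put $d(s)=h(\bar r+s)-h(\bar r-s)$ and $s_0=\ell/2-\bar r$.
On $(0,s_0)$ the ratio of the two terms is $e^{2s(ty-t^2\bar r)}$, so $d$ has constant sign there.
On $(s_0,\infty)$ it is nonpositive, and it is negative on an interval.
As $\int_0^\infty s\,d(s)\,\dd s=0$, it is positive on $(0,s_0)$.
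The third central moment of the posterior is thus $\int_0^\infty s(s^2-s_0^2)d(s)\,\dd s\le0$.
Since $v_t'(y)$ is $t$ times this moment and $v_t$ is even, $v_t$ is largest at $0$.
For $u=1/2$ we have $y_t\equiv0$, so (\ref{flow}) is smallest there, where it equals $f_1(0)/\phi(0)=1/\kappa_{\rm d}$.
\end{IEEEproof}

The next lemma is Lehmann's argument \cite{Lehmann88}, with an addition for clipping that is needed in Sec.~III-B.

\textbf{Lemma 2}:
\emph{Let $\sW$ have a real output with continuous, strictly increasing distribution functions $F_x$, $x\in\mathcal X$, such that}
\begin{align}\label{lehmann}
\Phi^{-1}(F_x(s))-\Phi^{-1}(F_{x'}(s))\ge\frac{x'-x}{\sigma}\qquad\text{for all $s$ and all $x<x'$}.
\end{align}
\emph{Then $\Psi_\infty(\sW)\ge\Psi_\infty(\sG_\sigma)$ for every list on $\mathcal X$. If also $F_x(-T)\le\Phi(\frac{-T-x}{\sigma})$ and $F_x(T)\ge\Phi(\frac{T-x}{\sigma})$ on $\mathcal X$, the same holds when both outputs are clipped to $[-T,T]$.}

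\begin{IEEEproof}
The quantity $\Psi_\infty$ is the maximum of $\sum_ja_j\Pr(\text{decide }j\mid x_j)$ over all decision rules.
The likelihood ratios of $\sG_\sigma$, clipped or not, are monotone in the output.
Hence the optimal rule that breaks ties toward the largest $x_j$ is monotone.
After relabeling, it uses points $x_1<\dots<x_r$, and almost surely decides $k$ when the unclipped output lies in $(t_{k-1},t_k]$, where $-\infty=t_0<\dots<t_r=\infty$.
Let $s_0=-\infty$ and $s_r=\infty$, and for $0<k<r$ define $s_k$ by $F_{x_k}(s_k)=\Phi((t_k-x_k)/\sigma)$. By (\ref{lehmann}),
\begin{align}
F_{x_{k+1}}(s_k)\le\Phi\left(\frac{t_k-x_{k+1}}\sigma\right)<\Phi\left(\frac{t_{k+1}-x_{k+1}}\sigma\right)=F_{x_{k+1}}(s_{k+1}).
\end{align}
So the $s_k$ increase, and the rule for $\sW$ that decides $k$ on $(s_{k-1},s_k]$ succeeds under each $x_k$ at least as often as the Gaussian rule.
In the clipped case the finite $t_k$ lie in $[-T,T]$.
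By the additional hypothesis so do the finite $s_k$, and the new rule needs only the clipped output.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 1]
Let the receiver draw $S$ uniformly from the cell reported by $q$.
If $s=(1-\lambda)t+\lambda t'$ lies in the cell with endpoints $t<t'$, then
\begin{align}
F_x(s)=\Pr(S\le s\mid x)=(1-\lambda)\Phi(t-x)+\lambda\Phi(t'-x).
\end{align}
This is $F(-x)$ in Lemma 1, with $R$ taking the values $-t$ and $-t'$.
Hence (\ref{lehmann}) holds with $\sigma=\kappa$.
With dither, the output has distribution function $F(s-x)$ with $R$ uniform, so (\ref{lehmann}) holds with $\sigma=\kappa_{\rm d}$.
Lemma 2 and Proposition 1, with $\alpha=\infty$ and $\theta=0$, prove sufficiency in both cases.

For necessity take $N=1$ and two equiprobable signals $c\pm d$.
Then $1-2P$ is the total variation distance between the two output distributions.
As $d\to0$, it is $2d\phi(0)/\sigma+o(d)$ on $\sG_\sigma$, and $2d\phi(0)/\kappa_{\rm d}+o(d)$ with dither.
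Without dither, let $c$ be the center of a cell of length $\ell'$. The distance is
\begin{align}\label{tv}
\Phi(\ell'/2+d)-\Phi(\ell'/2-d)=2d\phi(0)e^{-\ell'^2/8}+o(d).
\end{align}
Comparing these expansions, with $\ell'$ arbitrarily close to $\ell$, completes the proof.
\end{IEEEproof}

The loss in (\ref{exact}) is about $1.086\,\ell^2$ dB at every resolution.
It depends only on the widest cell, so the uniform quantizer is worst-case optimal for a given number of thresholds per unit length.
To order $\ell^2$ it is attained at every error level: for fixed $d$ and $\ell'=\ell$, (\ref{tv}) gives $P_q=Q(d)+d\phi(d)\ell^2/8+O(\ell^4)=Q(d/\kappa)+O(\ell^4)$.

Theorem 1 is not a consequence of data processing.
If $\sG_\sigma$ with $\sigma>1$ could be simulated from $q(V)$, some bounded step function $f$ would satisfy $\E f(x+G)=\Phi(x/\sigma)$ for all $x$.
Gaussian convolution is injective, so $f(v)=\Phi(v/\sqrt{\sigma^2-1})$ almost everywhere, which is not a step function.

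\subsection{Nearest Neighbor Decoding and Finite Range}

The decoder in Theorem 1 is matched to the quantizer.
To retain the decoder of the unquantized channel, we must compare probabilities of convex sets.
Comparison of martingales under convex functions is classical \cite{Hajek85}, and the martingale representation of Lipschitz functions of a Gaussian vector is a standard device; see, e.g., \cite{HST26}.
An error probability is not convex in the starting point of the noise. It is convex where it is below $1/2$, however, and we stop the martingale at that level.

\textbf{Lemma 3}:
\emph{Let $\mathbf B$ be a standard Brownian motion in $\mathbb R^N$. For $0\le t\le t_1$ let $M_{n,t}=\int_0^tH_{n,u}\,\dd B_{n,u}$, where $H$ is predictable and $|H_{n,t}|\le\sigma(t)$ for a deterministic, continuous, positive function $\sigma(\cdot)$. Let $s\ge0$, $v=s^2+\int_0^{t_1}\sigma(t)^2\dd t$, let $\cD$ be open and convex, and let $h(\mathbf w)=\Pr(\mathbf w+s\mathbf G\notin\cD)$. Then for every $c\ge2$,}
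\begin{align}\label{mart}
\E\min\{1,c\,h(\mathbf M_{t_1})\}\le c\Pr(\sqrt v\,\mathbf G\notin\cD).
\end{align}
\emph{In particular, if $W_n=f_n(G_n)$ has mean zero and $f_n$ is $\sigma$-Lipschitz for each $n$, then}
\begin{align}\label{lip}
\Pr(\mathbf W\notin\cD)\le2\Pr(\sigma\mathbf G\notin\cD).
\end{align}

\begin{IEEEproof}
A nonempty $\cD$ is an increasing union of compact convex sets with nonempty interior, so it suffices to prove (\ref{mart}) for such a set.
For $t<t_1$ put $v(t)=s^2+\int_t^{t_1}\sigma(u)^2\dd u$ and $e(t,\mathbf w)=\Pr(\mathbf w+\sqrt{v(t)}\,\mathbf G\notin\cD)$.
This function is smooth and satisfies $\partial_te=-\frac12\sigma(t)^2\sum_n\partial_n^2e$.

Ehrhard's inequality \cite{Ehrhard83} states that $\Phi^{-1}(\Pr(\mathbf G\in\cdot))$ is concave under Minkowski combinations of convex sets.
Applied to translates of $\cD$, it gives $e=Q(\chi)$ with $\chi$ concave in $\mathbf w$.
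Where $e<1/2$ we have $\chi>0$, and hence
\begin{align}
\partial_n^2e=\phi(\chi)\left(\chi\,(\partial_n\chi)^2-\partial_n^2\chi\right)\ge0.
\end{align}
We may assume $e(0,\mathbf 0)<1/2$.
Let $\zeta$ be the first $t<t_1$ with $e(t,\mathbf M_t)\ge1/2$, and let $\zeta=\infty$ if there is none.
Before $\zeta$, the It\^o drift of $e(t,\mathbf M_t)$ is $\frac12\sum_n(H_{n,t}^2-\sigma(t)^2)\partial_n^2e\le0$.
Thus $\E\,e(t\wedge\zeta,\mathbf M_{t\wedge\zeta})\le e(0,\mathbf0)$ for $t<t_1$.
By Fatou's lemma, it remains to check that
\begin{align}
\liminf_{t\uparrow t_1}c\,e(t\wedge\zeta,\mathbf M_{t\wedge\zeta})\ge\min\{1,c\,h(\mathbf M_{t_1})\}.
\end{align}
If $\zeta<t_1$, the left side is $c/2\ge1$.
If $\zeta=\infty$ and $s>0$, this follows from continuity.
If $\zeta=\infty$ and $s=0$, note that $e\ge1/2$ outside $\cD$, by a separating hyperplane.
So $\mathbf M$ stays in the closed set $\cD$, and $h(\mathbf M_{t_1})=0$.

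For (\ref{lip}), take $t_1=1$, $s=0$, $c=2$, and $M_{n,t}=\E[f_n(B_{n,1})\mid B_{n,t}]$, for which $H_{n,t}=\E[f_n'(B_{n,1})\mid B_{n,t}]$.
\end{IEEEproof}

\textbf{Theorem 2}:
\emph{For $q_\ell$ with subtractive dither and nearest neighbor decoding, every message of every code satisfies}
\begin{align}
\epsilon_{\rm d}(m)\le2\,\epsilon_{\rm G}(m,\kappa_{\rm d}).
\end{align}

\begin{IEEEproof}
By Lemma 1, the independent zero-mean variables $Y_n-x_n(m)$ are distributed as $\psi^{-1}(G)$, and $\psi^{-1}$ is $\kappa_{\rm d}$-Lipschitz. Apply (\ref{lip}) to $\cD_m$.
\end{IEEEproof}

Inequality (\ref{lip}) is a fixed-code counterpart of Lapidoth's theorem \cite{Lapidoth96}, with a Lipschitz constant in place of the standard deviation.
In Theorem 2, no constant factor allows $\kappa_{\rm d}^2$ to be replaced by less than $1+\ell^2/12$.
Indeed, the codewords $\pm dN^{-1/2}(1,\dots,1)$ have $\epsilon_{\rm d}\to Q(d/\sqrt{1+\ell^2/12})$ as $N\to\infty$, and $d$ is arbitrary.

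The overload term in (\ref{overload}) grows with $N$. For peak-limited codes it can be replaced by a small SNR loss.

\textbf{Theorem 3}:
\emph{Let $T=(K-1)\ell>A>0$ and $p=1-2Q((T-A)/\kappa)$. For every $N$, every code in $[-A,A]^N$ satisfies}
\begin{align}
P_{q_{\ell,K}}(\cC)\le2\,P_{\rm G}(\cC,\kappa/p).
\end{align}

\begin{IEEEproof}
Let $\sW$ be the channel $x\mapsto[x+\kappa G]_T$, and let $S$ be as in the proof of Theorem 1 for $q_\ell$.
The receiver can generate $[S]_T$ from $q_{\ell,K}(V)$.
Since $F_x(\pm T)=\Phi(\pm T-x)$, $|x|<T$, and $\kappa\ge1$, the clipped case of Lemma 2 applies.
Proposition 1 gives $P_{q_{\ell,K}}(\cC)\le P_\sW(\cC)$.

Next, $\mu(x)=\E[x+\kappa G]_T$ satisfies $\mu'(x)=\Pr(|x+\kappa G|<T)\ge p$ on $[-A,A]$.
Let $\mu(\cC)$ be the code obtained by applying $\mu$ to each symbol.
Its optimal decision regions on $\sG_\kappa$ are open convex sets, apart from ties of probability zero.
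The output of $\sW$ is $\mu(x)$ plus a zero-mean $\kappa$-Lipschitz function of $G$.
Using those regions on $\sW$, we obtain $P_\sW(\cC)\le2P_{\rm G}(\mu(\cC),\kappa)$ from (\ref{lip}).

Finally, the channel $x\mapsto\mu(x)+\kappa G$ satisfies (\ref{lehmann}) on $[-A,A]$ with $\sigma=\kappa/p$.
Lemma 2 and Proposition 1 give $P_{\rm G}(\mu(\cC),\kappa)\le P_{\rm G}(\cC,\kappa/p)$.
\end{IEEEproof}

A headroom $T-A\ge2\kappa\sqrt{\ln(1/\ell)}$ makes $1-p=o(\ell^2)$ as $\ell\to0$; compare the loading factor $2\sqrt{\ln(2K)}$ of \cite{ZPZ,HN01}.
As an example, take $K=128$, $\ell=1/2$, and $A=60$.
This $8$-bit ADC costs less than $0.28$ dB, together with at most a factor of two in error probability, for every code whose peak-to-noise ratio is at most $35.5$ dB.

\section{High-Resolution Asymptotic Results}

This section considers $q_\ell$ without dither, and allows a constant factor in the error probability.
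No constant depends on the amplitude or the power of the code.
Finite range can be included through (\ref{overload}).

\subsection{Optimal Decoding: A Two-Sided Law}

The following result includes a converse for each individual code.
As long as its error probability is well above $Ne^{-c/\ell^2}$, no code can avoid Bennett's loss, even if it is designed for the quantizer.

\textbf{Theorem 4}:
\emph{For every $\eta\in(0,1)$ there is $c>0$ such that, for $0<\ell\le c$ and $\sigma_\pm^2=1+(1\pm\eta)\ell^2/12$, every code of every length $N$ satisfies}
\begin{align}\label{twosided}
\frac{P_{\rm G}(\cC,\sigma_-)}{1+\eta}-Ne^{-c/\ell^2}\le P_{q_\ell}(\cC)\le(1+\eta)\left(P_{\rm G}(\cC,\sigma_+)+Ne^{-c/\ell^2}\right).
\end{align}

\begin{IEEEproof}
Let $\alpha=1+1/\eta$, so that $\alpha/(\alpha-1)=1+\eta$, and omit the subscript $\alpha$ from $\Psi$ and $\|\cdot\|$.
Let $b\in(0,1)$ be a small constant, let $A=b/\ell$, and suppose that $A\ge10$.
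Implied constants depend only on $\alpha$.

Fix a list. For a nonnegative vector $\mathbf z\ne\mathbf 0$, let $\Var_{\mathbf z}$ denote variance over $j$ under the weights $z_j^\alpha/\|\mathbf z\|^\alpha$, and put
\begin{align}\label{pair}
\Omega(\mathbf z)=\|\mathbf z\|\Var_{\mathbf z}(x_j)=\frac12\|\mathbf z\|^{1-2\alpha}\sum_{j,k}z_j^\alpha z_k^\alpha(x_j-x_k)^2,\qquad\Omega(\mathbf0)=0.
\end{align}
Multiplying each $z_j$ by a factor $1+O(b)$ multiplies $\Omega(\mathbf z)$ by $1+O(b)$.
For positive $\mathbf z$, differentiation gives
\begin{align}\label{hess}
\frac{\dd^2}{\dd t^2}\|\mathbf z+t\mathbf h\|\Big|_{t=0}=(\alpha-1)\|\mathbf z\|\Var_{\mathbf z}(h_j/z_j).
\end{align}
Let $\mathbf g_v(y)=(a_j\phi_v(y-x_j))_j$.
We show that added noise and quantization reduce $\Psi(\sG_1)$ by multiples of the same quantity.

\emph{Step 1: Localization.}
For a cell $J$ with center $y_J$, call $j$ \emph{near} if $|x_j-y_J|\le A$, and \emph{far} otherwise.
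Split a nonnegative vector into near and far parts, $\mathbf z=\mathbf u+\mathbf w$, and let $\omega=\|((x_j-y_J)^2w_j)_j\|$. We claim that
\begin{align}\label{far}
|\Omega(\mathbf z)-\Omega(\mathbf u)|\le4\omega.
\end{align}
H\"older's inequality gives $\|\mathbf z\|^{1-\alpha}\sum_jw_j^\alpha(x_j-y_J)^2\le\omega$, which settles the case $\mathbf u=\mathbf0$.
Otherwise put $\lambda=\|\mathbf w\|^\alpha/\|\mathbf z\|^\alpha$, and let $\bar x$ be the mean of $x_j$ under the weights of $\mathbf u$.
For far $j$ we have $|x_j-\bar x|\le2|x_j-y_J|$.
Bounding $\Var_{\mathbf z}$ above by the second moment about $\bar x$, and below by the law of total variance, gives
\begin{align}
0\le\Omega(\mathbf z)-(1-\lambda)\|\mathbf z\|\Var_{\mathbf u}(x_j)\le4\omega.
\end{align}
Moreover, $\|\mathbf u\|-\|\mathbf w\|\le(1-\lambda)\|\mathbf z\|\le\|\mathbf u\|$ and $\|\mathbf w\|\Var_{\mathbf u}(x_j)\le A^2\|\mathbf w\|\le\omega$. This proves (\ref{far}).

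Let $\mathbf u_J$ be the near part of $\mathbf g_1(y_J)$, and let $F_J$ be the norm of the far part of $(a_je^{-(x_j-y_J)^2/8})_j$.
Let $y\in J$ and $1\le v\le1+\ell^2$.
For near $j$, $\phi_v(y-x_j)=(1+O(b))\phi(y_J-x_j)$, since $\ell A=b$.
For far $j$, $(x_j-y_J)^2\phi_v(y-x_j)=O(e^{-(x_j-y_J)^2/8})$.
Hence (\ref{far}) yields
\begin{align}\label{local}
\Omega(\mathbf g_v(y))=(1+O(b))\,\Omega(\mathbf u_J)+O(F_J).
\end{align}
To sum the remainders, let $\nu_k$ be the norm of $(a_j:x_j\in[k,k+1))$ for $k\in\mathbb Z$.
By the triangle inequality,
$F_J\le e^{-A^2/16}\sum_k\nu_k\sup_{x\in[k,k+1)}e^{-(x-y_J)^2/16}$.
Also $\Psi(\sG_1)=\sum_k\int_k^{k+1}\|\mathbf g_1\|\dd y\ge\phi(1)\sum_k\nu_k$. Therefore
\begin{align}\label{rem}
\ell\sum_JF_J=O(\mathcal E),\qquad\text{where }\mathcal E=e^{-A^2/16}\Psi(\sG_1).
\end{align}
Define $D=\frac{\alpha-1}2\,\ell\sum_J\Omega(\mathbf u_J)\ge0$.

\emph{Step 2: Added noise.}
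The heat equation and (\ref{hess}) give
$\partial_v\|\mathbf g_v\|=\frac12\partial_y^2\|\mathbf g_v\|-\frac{\alpha-1}{2v^2}\Omega(\mathbf g_v)$,
an order-$\alpha$ form of de Bruijn's identity (cf.\ \cite{MDC26}).
Integrating over $y\in\mathbb R$ and $v\in[1,\sigma_\pm^2]$, and using (\ref{local}) and (\ref{rem}), we obtain
\begin{align}\label{lossG}
\Psi(\sG_1)-\Psi(\sG_{\sigma_\pm})=(1+O(b))(1\pm\eta)\frac{\ell^2}{12}D+O(\mathcal E).
\end{align}

\emph{Step 3: Quantization.}
Write $\Psi(q_\ell)$ for the value on the quantized channel. Then $\Psi(\sG_1)-\Psi(q_\ell)=\sum_J\Delta_J$, where
$\Delta_J=\int_J\|\mathbf g_1\|\dd y-\|\int_J\mathbf g_1\dd y\|$.
Deleting the far indices changes $\Delta_J$ by $O(\ell F_J)$.
Delete them, and translate so that $y_J=0$.
Let $Y$ be distributed as $G$ conditioned on $J$, and let $\mathbf z(y)=(a_je^{x_jy-x_j^2/2})_j$ and $\bar{\mathbf z}=\E\,\mathbf z(Y)$.
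What remains of $\Delta_J$ is $\Pr(G\in J)(\E\|\mathbf z(Y)\|-\|\bar{\mathbf z}\|)$.
Put $\mathbf z^t=\bar{\mathbf z}+t(\mathbf z(Y)-\bar{\mathbf z})$.
In Taylor's formula the linear term has mean zero, so (\ref{hess}) gives
\begin{align}\label{taylor}
\E\|\mathbf z(Y)\|-\|\bar{\mathbf z}\|=(\alpha-1)\,\E\int_0^1(1-t)\|\mathbf z^t\|\Var_{\mathbf z^t}(\rho_t(x_j))\,\dd t,
\end{align}
where $\rho_t(x)=\frac{r(x)-1}{1+t(r(x)-1)}$ and $r(x)=e^{xY}/\E e^{xY}$.
For $|x|\le A$ we have $r(x)=1+O(b)$, and $\E[Ye^{xY}]=O(b\ell)$ because $\E Y=0$. Thus
\begin{align}
\rho_t'(x)=\frac{r(x)\left(Y-\E[Ye^{xY}]/\E e^{xY}\right)}{\big(1+t(r(x)-1)\big)^2}=Y+O(b\ell).
\end{align}
It follows that $(\rho_t(x_j)-\rho_t(x_k))^2=(Y^2+O(b\ell^2))(x_j-x_k)^2$.
Also $z_j^t=(1+O(b))z_j(0)$.
Writing the variance in the pairwise form (\ref{pair}), the integrand in (\ref{taylor}) becomes $(1-t)(Y^2+O(b\ell^2))\Omega(\mathbf z(0))$.
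Now $\E Y^2=(1+O(b))\ell^2/12$, $\Pr(G\in J)=(1+O(b))\ell\phi(0)$, and $\phi(0)\mathbf z(0)=\mathbf u_J$.
Summing over the cells gives
\begin{align}\label{lossq}
\Psi(\sG_1)-\Psi(q_\ell)=(1+O(b))\frac{\ell^2}{12}D+O(\mathcal E).
\end{align}

Fix $b$ so small that the $O(b)$ terms in (\ref{lossG}) and (\ref{lossq}) are at most $\eta/3$ in absolute value. Then every list satisfies
\begin{align}
\Psi(\sG_{\sigma_+})-\theta\Psi(\sG_1)\le\Psi(q_\ell)\le\Psi(\sG_{\sigma_-})+\theta\Psi(\sG_1),
\end{align}
with $\theta=O(e^{-b^2/(16\ell^2)})$.
For sufficiently small $c$ and all $\ell\le c$, we have $A\ge10$ and $\theta\le e^{-c/\ell^2}$.
Proposition 1, applied in both directions, gives (\ref{twosided}).
\end{IEEEproof}

The additive term on the left of (\ref{twosided}) cannot be removed.
For the equiprobable signals $\pm t/\ell$ we have $P_{q_\ell}=Q(t/\ell)$, so $P_{\rm G}(\cC,\sigma_-)/P_{q_\ell}\to e^{(1-\eta)t^2/24}$ as $\ell\to0$.
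This exceeds $1+\eta$ for large $t$.

\subsection{Nearest Neighbor Decoding without Dither}

Without dither the error $q_\ell(V_n)-x_n$ is discrete and slightly biased.
We show that discreteness doubles the worst-case loss of a message, and that bias limits the code length.
Let $\mu_u(x)=\E\,q_\ell(x+\sqrt u\,G)$. The Fourier series of the sawtooth $q_\ell(v)-v$ gives
\begin{align}\label{fourier}
\mu_u(x)=x+\frac\ell\pi\sum_{k\ge1}\frac1ke^{-2\pi^2k^2u/\ell^2}\sin\frac{2\pi kx}\ell.
\end{align}
For $u\ge\ell^2$ this implies
\begin{align}\label{bias}
|\mu_u(x)-x|\le\frac\ell3e^{-2\pi^2u/\ell^2},\qquad\mu_u'(x)^2\le1+7e^{-2\pi^2u/\ell^2}.
\end{align}

\textbf{Lemma 4}:
\emph{Let $0<h\le1$, $x\in\mathbb R$, and $X=q_h(x+G)$. Then $X-\E X\le_{\rm cx}\lambda(h)G$, where $\lambda(h)=1+h^2/12+h^4/80$.}

\begin{IEEEproof}
Two zero-mean variables are in convex order exactly when the upper tail integrals of their quantile functions are ordered \cite[Sec.~3.A]{SS07}.
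As $X$ is nondecreasing in $G$, we must show that
\begin{align}\label{tail}
\E[(X-\E X)\mathbf 1\{G>t\}]\le\lambda(h)\phi(t)\qquad\text{for all }t.
\end{align}
As functions of $\Phi(t)$, the left side is piecewise linear and the right side is concave.
So it suffices to consider the breakpoints, where $x+t$ is a threshold.
By the reflection $(x,t)\mapsto(-x,-t)$ we may take $t\ge0$.
The left side of (\ref{tail}) equals
\begin{align}\label{three}
\phi(t)+\E[(X-x-G)\mathbf1\{G>t\}]-(\E X-x)Q(t).
\end{align}
The half-line $(t,\infty)$ is a union of intervals of length $h$ with centers $a>0$, on each of which $X-x=a$.
By convexity of $\sinh$ on $[0,\infty)$, such an interval contributes to the middle term
\begin{align}
2\phi(a)\int_0^{h/2}r\sinh(ar)e^{-r^2/2}\dd r\le\frac{h^2}6\phi(a)\sinh\frac{ah}2=\frac{h^2}{12}e^{h^2/8}\left(\phi\Big(a-\frac h2\Big)-\phi\Big(a+\frac h2\Big)\right).
\end{align}
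These bounds telescope. Using (\ref{bias}) with step size $h$, and $Q(t)\le\sqrt{\pi/2}\,\phi(t)$, we bound (\ref{three}) by
\begin{align}
\left(1+\frac{h^2}{12}e^{h^2/8}+\frac h2e^{-2\pi^2/h^2}\right)\phi(t)\le\lambda(h)\phi(t).
\end{align}
The last step uses $e^{h^2/8}\le1+0.14h^2$ and $e^{-2\pi^2/h^2}\le10^{-8}h^3$ for $h\le1$.
\end{IEEEproof}

\textbf{Theorem 5}:
\emph{Let $0<\ell^2\le\eta\le1$ and $N\le\eta^3e^{4\pi^2/\ell^2}/8$. Under nearest neighbor decoding, every message of every length-$N$ code satisfies}
\begin{align}\label{nn}
\epsilon_{q_\ell}(m)\le\frac8{\eta^2}\,\epsilon_{\rm G}(m,\sigma),\qquad\sigma^2=1+\left(\frac16+\eta\right)\ell^2.
\end{align}
\emph{The constants $1/6$ and $4\pi^2$ are best possible. Specifically, in each of the following cases there are codes and messages with $\epsilon_{q_\ell}(m)\to1$ and $\epsilon_{\rm G}(m,\sigma)\to0$ as $\ell\to0$:}
\begin{itemize}
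\item \emph{$N=\lceil\ell^{-5}\rceil$ and $\sigma^2=1+a\ell^2$, for any fixed $a<1/6$;}
\item \emph{$N=\lceil\ell^{-3}e^{4\pi^2/\ell^2}\rceil$ and any fixed $\sigma$.}
\end{itemize}

\begin{IEEEproof}
Write $\mathbf x=\mathbf x(m)$, $\mathbf Z=\mathbf B_1$, $Y_n=q_\ell(x_n+B_{n,1})$, and $\tau=\ell^2/\eta\in[\ell^2,1]$.
Let $M_{n,t}=\mu_{1-t}(x_n+B_{n,t})-\mu_1(x_n)$ for $t\le t_1=1-\tau$. Then
\begin{align}
\mathbf Y-\mathbf x=\boldsymbol\beta+\mathbf M_{t_1}+\mathbf R,\qquad\text{where }\boldsymbol\beta=\E\mathbf Y-\mathbf x,\quad\mathbf R=\mathbf Y-\E[\mathbf Y\mid\mathbf B_{t_1}].
\end{align}
The martingale $\mathbf M$ has integrands $H_{n,t}=\mu'_{1-t}(x_n+B_{n,t})$.
By (\ref{bias}), Lemma 3 applies with $\sigma(t)^2=1+7e^{-2\pi^2(1-t)/\ell^2}$, and
\begin{align}\label{speed}
\int_0^{t_1}\sigma(t)^2\dd t\le1-\tau+\frac{7\ell^2}{2\pi^2}e^{-2\pi^2/\eta}\le1-\tau+0.01\,\eta\ell^2.
\end{align}
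Given $\mathbf B_{t_1}$, the $R_n$ are independent.
Lemma 4 with $h=\ell/\sqrt\tau=\sqrt\eta$, applied one coordinate at a time, shows that conditionally $\mathbf R\le_{\rm cx}s_0\mathbf G$, where $s_0=\sqrt\tau\,\lambda(\sqrt\eta)$.
Put $\delta=\eta^2/4$ and $s=(1+\delta)s_0$.
By (\ref{bias}) and the bound on $N$, we have $\|\boldsymbol\beta\|_2\le\eta^{3/2}\ell/8\le\delta s_0/2$.

Condition on $\mathbf B_{t_1}$, and let $\cU=\cD_m-\mathbf M_{t_1}$. We claim that
\begin{align}\label{last}
\Pr(\boldsymbol\beta+\mathbf R\notin\cU\mid\mathbf B_{t_1})\le\frac8{\eta^2}\Pr(s\mathbf G\notin\cU).
\end{align}
Write $\Pr(s\mathbf G\notin\cU)=Q(\rho)$.
The claim is trivial if $\cU=\mathbb R^N$, and also if $\rho<1$, because $8Q(1)>1$.
Otherwise let $\cU_0=\cU/(1+\delta)$, so that $\Pr(s_0\mathbf G\notin\cU_0)=Q(\rho)$.
The set $\cU_0$ contains the open ball of radius $s_0\rho$ about the origin, since otherwise its complement would contain a half-space of probability above $Q(\rho)$.
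Hence $\cU=\cU_0+\delta\,\cU_0$ contains every point at distance less than $\delta s_0\rho$ from $\cU_0$.
So $\boldsymbol\beta+\mathbf R\notin\cU$ implies $\mathrm{dist}(\mathbf R,\cU_0)\ge\delta s_0\rho/2$.
The Gaussian isoperimetric inequality \cite{Borell75} states that $\Pr(\mathrm{dist}(s_0\mathbf G,\cU_0)>s_0r)\le Q(\rho+r)$ for $r\ge0$.
The distance to $\cU_0$ is a convex function, so Markov's inequality and the convex order bound the left side of (\ref{last}) by
\begin{align}
\frac{2\,\E\,\mathrm{dist}(s_0\mathbf G,\cU_0)}{\delta s_0\rho}\le\frac2{\delta\rho}\int_0^\infty Q(\rho+r)\,\dd r\le\frac{2Q(\rho)}{\delta\rho^2}\le\frac8{\eta^2}Q(\rho),
\end{align}
where we used $Q(\rho+r)\le e^{-\rho r}Q(\rho)$. This proves (\ref{last}).

Combining (\ref{last}) with (\ref{mart}) for $c=8/\eta^2$ gives $\epsilon_{q_\ell}(m)\le(8/\eta^2)\epsilon_{\rm G}(m,\sqrt v)$, where $v=s^2+\int_0^{t_1}\sigma(t)^2\dd t$. For $\eta\le1$,
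\begin{align}
s^2=\tau\left(1+\frac{\eta^2}4\right)^2\left(1+\frac\eta{12}+\frac{\eta^2}{80}\right)^2\le\tau\left(1+\frac\eta6+0.72\,\eta^2\right)=\tau+\frac{\ell^2}6+0.72\,\eta\ell^2.
\end{align}
Together with (\ref{speed}), this proves (\ref{nn}).

For the first example, let the code consist of $\mathbf x(m)=\mathbf0$ and all vectors in $\{\pm2r\}^N$. Then $\cD_m=\{\mathbf w:\|\mathbf w\|_1<rN\}$.
The Euler--Maclaurin formula gives
\begin{align}
\E|q_\ell(G)|=\frac\ell2+2\ell\sum_{k\ge1}Q(k\ell)=\sqrt{\frac2\pi}\left(1+\frac{\ell^2}{12}+O(\ell^4)\right),
\end{align}
whereas $\E|\sigma G|=\sqrt{2/\pi}\,(1+a\ell^2/2+O(\ell^4))$.
Choose $r$ midway between the two means.
By Chebyshev's inequality, both $\epsilon_{\rm G}(m,\sigma)$ and $1-\epsilon_{q_\ell}(m)$ are $O(1/(N\ell^4))=O(\ell)$.

For the second example, let $\beta_0=\mu_1(\ell/4)-\ell/4$.
By (\ref{fourier}), $\beta_0\ge(\ell/4)e^{-2\pi^2/\ell^2}$ for $\ell\le1$, so $N\beta_0^2\to\infty$.
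Take the two constant codewords with entries $\ell/4$ and $\ell/4+\beta_0$, and send the first.
An error occurs when the sample mean of $Y_n-\ell/4$ is at least $\beta_0/2$.
With quantization this sample mean has expectation $\beta_0$ and variance $O(1/N)$, so $\epsilon_{q_\ell}(m)\to1$.
Without quantization, $\epsilon_{\rm G}(m,\sigma)=Q(\sqrt N\beta_0/(2\sigma))\to0$.
\end{IEEEproof}

The restriction on the length is mild, since $e^{4\pi^2/\ell^2}>10^{17}$ already at $\ell=1$.
Averaging (\ref{nn}) over $m$ bounds the average error probability as well.
We have proved that $1/6$ is sharp only for the message-wise comparison, and we do not know the best constant for the average over equiprobable messages.

\section{Conclusion}

In white Gaussian noise, an SNR margin for the ADC can be fixed without knowing the code.
With unlimited range and optimal decoding, the exact margin that prevents any increase in block error probability is $e^{\ell^2/4}$ without dither and $\kappa_{\rm d}^2$ with dither.
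With the small slack of Theorem 4, the high-resolution loss found in \cite{ZPZ} for the Gaussian ensemble is the loss of every code.
Under nearest neighbor decoding, dither secures this loss for every message within a factor of two, while without dither an individual message can lose twice as much.
Our arguments do not cover bit error rates, iterative decoders, or noise that is correlated across ADC samples.

\end{document}
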